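# A Short Convergence Proof for Learning-Based Pricing in the MEC System with Two Priority Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access edge computing (MEC), an access point can sell priority to users who dislike waiting. Li, Siew, Quek and Chen proposed a nested bisection that learns the socially optimal fees for two priority classes without knowing the users' utilities. We give a short, self-contained proof of their convergence theorem. One tangent-line inequality shows that an announcement of delays that comes true is socially optimal, and the intermediate value theorem shows that bisection finds such an announcement. We work in their model, with strictly decreasing demands, exactly observed mean delays, and ties resolved in favor of the intended class. The output tends to the optimum as the stopping tolerance tends to zero, provided that the initial guess for the high-priority delay is at least its optimal value. This condition is necessary for the published algorithm, and one added line removes it.

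**Index Terms:** Multi-access edge computing, priority pricing, incentive compatibility, bisection.

## I. Introduction

Mobile devices save time and energy by sending jobs to a server at a nearby access point (AP). That server is shared, so each offloaded job delays others. A selfish user ignores this cost unless a fee reflects it.

Users also differ in how much a delay hurts them, which makes it worthwhile to sell two priority classes. The fees must then steer both the choice of class and the amount offloaded. The AP has to find these fees from the congestion it observes, because utilities are private.

The main result of Li, Siew, Quek and Chen [1, Theorem 3] is that a search with two nested loops does so. This paper gives a simpler proof of that result, including the two theorems on which it rests.

### A. Related works and main contributions of this paper

Mendelson and Whang [2] showed that externality fees in a priority M/M/1 queue are incentive compatible and socially optimal. Van Mieghem [3] studied more general delay costs, and a recent analogue for routing with priority lanes appears in [4]. Masuda and Whang [5] examined price adjustment under unknown demand. The single-class version of the MEC model comes from [6].

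The only earlier proof we know for the two-class algorithm is the one in [1]. We refer throughout to its arXiv text and have not consulted the journal version. That proof quotes the $c\mu$ rule, differentiates the delay of each class, and estimates the difference of the resulting fees. It then controls the outer loop by two nested arguments by contradiction, which compare the prices and loads of both classes with those at the optimum.

Our contributions are as follows.

1. *Complete information.* We write the delay cost as a sum of two copies of one convex function (Lemma 1). Its tangent lines give global optimality over both classes and frequencies (Theorem 1). Incentive compatibility becomes a single subtraction for each type (Theorem 2).
2. *Unknown utilities.* We remove the comparison argument altogether. The outer loop bisects a continuous function, and every zero of that function is optimal. Hence there is only one zero, and the sign of the function is known everywhere (Theorem 3). The existence of the optimum follows at the same time.
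3. *Precise scope.* The proof covers users who offload nothing, overload during the search, and inexact inner loops as the tolerance tends to zero. It also identifies the condition on the initial guess that [1] leaves unstated.

Several ingredients are not ours. Identity (3) is Kleinrock's conservation law [7], and Lemma 1 is a special case of the bounds of Coffman and Mitrani [8]. The tangent-line argument is the standard justification of marginal-cost pricing; see, e.g., [9]. The formula for $\pi_H-\pi_L$ in (6) and the monotonicity of the inner loop both occur in [1, Appendix C]. We prove each of these below. What is new is the way they are combined, and in particular the treatment of the outer loop.

## II. Edge Computing System Model

### A. Job generation and offloading

Each of $N$ users generates jobs at Poisson rate $\lambda$. User $k$ offloads a fraction $x_k\in[0,1]$ of them and selects a class $i_k\in\{H,L\}$. The user has a type $\tau_k\in\{H,L\}$ and a delay weight $c_{\tau_k}$, where $c_H>c_L>0$. We put $\delta=c_H-c_L$ and call the class *correct* if $i_k=\tau_k$.

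### B. Computation model

The AP is an M/M/1 queue with service rate $\mu$, in which class $H$ preempts class $L$. Define the loads

$$
h=\lambda\sum_{i_k=H}x_k,\qquad u=\lambda\sum_{\tau_k=H}x_k,\qquad v=\lambda\sum_k x_k .
$$

With correct classes, $h=u$. The mean delays are

$$
D_H=\frac1{\mu-h},\qquad D_L=\frac{\mu}{(\mu-h)(\mu-v)}. \tag{1}
$$

We set $D_H=\infty$ if $h\ge\mu$, and $D_L=\infty$ if $v\ge\mu$. Note that $D_H\le\mu D_H^2\le D_L$.

## III. Economics Model and Problem Formulations

User $k$ has a utility $U_k$ that is continuous on $[0,1)$, with $U_k(1)$ defined as its limit, possibly $-\infty$. As in [1], the demand $g_k=U_k'$ is continuous and strictly decreasing on $(0,1)$.

Consequently $U_k(x)-\pi x$ has a unique maximizer $X_k(\pi)$, namely $g_k^{-1}(\pi)$ clipped to $[0,1]$. The function $X_k$ is continuous and nonincreasing, and it tends to $0$ as $\pi\to\infty$. We use nothing else about the utilities.

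These assumptions are easy to check for the Rayleigh channel simulated in [1]. Up to an affine term,

$$
-U_k(x)=\frac{c_{\tau_k}(1-x)}{\mu_m-\lambda(1-x)}+\frac{\kappa_k x}{\ln w},\qquad w=1-\rho_k\ln x,
$$

with constants $\mu_m>\lambda$ and $\kappa_k,\rho_k>0$. The first term is convex. The second has derivative $\kappa_k[1/\ln w+\rho_k/(w\ln^2w)]$, which increases strictly with $x$.

### A. Problem formulations

**Social Problem.** Over all classes and frequencies, maximize

$$
W=\sum_kU_k(x_k)-K,\qquad K=\sum_k c_{\tau_k}x_kD_{i_k}, \tag{2}
$$

where $W=-\infty$ if $v\ge\mu$.

**Regulated Selfish Problem.** Given posted fees $p_i$ and posted delays $D_i$, user $k$ maximizes $U_k(x_k)-(p_{i_k}+c_{\tau_k}D_{i_k})x_k$ over $i_k$ and $x_k$.

An indifferent user takes the correct class. This convention is implicit in [1], whose algorithm evaluates the true delays under correct classes.

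## IV. The Socially Optimal Offloading Mechanism with Two Priority Classes

### A. Optimal prices under complete information

Let $\phi(z)=z/(\mu-z)$. This function is convex on $[0,\mu)$, with $\phi'(z)=\mu/(\mu-z)^2$. Clearing denominators gives

$$
\frac{h}{\mu-h}+\frac{\mu(v-h)}{(\mu-h)(\mu-v)}=\phi(v),\qquad 0\le h\le v<\mu. \tag{3}
$$

**Lemma 1.** *For all classes and frequencies with $v<\mu$,*

$$
\lambda K\ \ge\ \delta\,\phi(u)+c_L\,\phi(v), \tag{4}
$$

*with equality when the classes are correct.*

*Proof.* By (3), $\lambda K=c_L\phi(v)+\delta n$, where $n=\lambda\sum_{\tau_k=H}x_kD_{i_k}$. At most $m=\min\{h,u\}$ of the type-$H$ load is in class $H$, and $D_H\le D_L$. Using $m\le h$, $u\le v$ and then (3), we get

$$
n\ge mD_H+(u-m)D_L\ge\frac m{\mu-m}+\frac{\mu(u-m)}{(\mu-m)(\mu-u)}=\phi(u).
$$

With correct classes, $n=uD_H=\phi(u)$. ∎

A *signal* is a pair of posted delays $(D_H,D_L)=(a,b)$ with $a\ge1/\mu$ and $b\ge\mu a^2$. Through (1) with $h=u$, signals correspond one-to-one to nominal loads $0\le u\le v<\mu$.

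The fee of a class is the delay cost that one more unit of its load imposes on the nominal traffic [1, (22)]:

$$
p_i=c_Hu\,\partial_iD_H+c_L(v-u)\,\partial_iD_L,\qquad \partial_H=\partial_u+\partial_v,\quad\partial_L=\partial_v. \tag{5}
$$

We do not need to expand (5). By the product rule and (3), the *full price* $\pi_i=p_i+c_iD_i$ equals

$$
\partial_i\big[c_HuD_H+c_L(v-u)D_L\big]=\partial_i\big[\delta\phi(u)+c_L\phi(v)\big].
$$

Therefore

$$
\pi_L=c_L\phi'(v)=\frac{c_Lb^2}{\mu a^2},\qquad \pi_H-\pi_L=\delta\phi'(u)=\delta\mu a^2. \tag{6}
$$

The *response* to $(a,b)$ is the vector with entries $x_k=X_k(\pi_{\tau_k})$. Let $\hat a(a,b)$ and $\hat b(a,b)$ be the true delays (1) that it produces under correct classes. A signal is *self-consistent* if $(\hat a,\hat b)=(a,b)$.

**Theorem 1.** *The response to a self-consistent signal, with correct classes, solves the Social Problem. Every solution has the same frequencies.*

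The proof is in Appendix A.

*Remark 1.* Appendix C shows that a self-consistent signal exists, so Theorem 1 characterizes the optimal frequencies. For $0<x_k<1$ the condition reads $g_k(x_k)=\pi_{\tau_k}$, which is the system in [1, Theorem 1].

**Theorem 2.** *Under any signal and its fees (5), the wrong class raises the cost per job by $\delta(b-\mu a^2)\ge0$ for type $H$ and by $\delta(\mu a^2-a)\ge0$ for type $L$. Both increases are strict when both nominal class loads are positive. Hence the correct classes and the response solve the Regulated Selfish Problem. If the signal is self-consistent, they also maximize welfare.*

The proof is in Appendix B.

### B. Learning-based pricing

Algorithm 1 restates the algorithm of [1]. To *post* $(a,b)$ is to announce it with its fees and observe $\hat a$ and $\hat b$. The parameters are a tolerance $\epsilon>0$ and an initial guess $a_0=1/\mu+\varsigma$ with $\varsigma>0$.

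Line 2 is an optional addition of ours. We also initialize $b^-$ in line 7, since the listing in [1] assigns it only once the doubling loop has been entered.

**Algorithm 1: Learning-based pricing**

```
 1  a ← a0
 2  (optional) INNER(a); while a < â:  a ← 2a; INNER(a)
 3  repeat  a⁺ ← a; a ← max{a/2, 1/μ}; INNER(a)  until a ≤ â
 4  a⁻ ← a
 5  while a⁺ − a⁻ > ε:
        a ← (a⁻ + a⁺)/2; INNER(a)
        if a < â then a⁻ ← a else a⁺ ← a
 6  return the last posted signal and its fees

    procedure INNER(a)
 7  b ← μa²; b⁻ ← b; post (a,b)
 8  while b < b̂:  b⁻ ← b; b ← 2b; post (a,b)
 9  b⁺ ← b
10  while b⁺ − b⁻ > ε:
        b ← (b⁻ + b⁺)/2; post (a,b)
        if b < b̂ then b⁻ ← b else b⁺ ← b
```

**Theorem 3.** *In the model of Sections II and III, the Social Problem has a unique optimal frequency vector $\mathbf x^\star$. Let $(a^\star,b^\star)$ be its delays under correct classes.*

*Algorithm 1 terminates for every $\epsilon>0$, and users choose the correct classes at every step. Suppose that $a_0\ge a^\star$, or that line 2 is included. Then, as $\epsilon\to0$, the returned signal tends to $(a^\star,b^\star)$ and the fees tend to the fees of that signal. The users' frequencies tend to $\mathbf x^\star$, and the welfare tends to its maximum.*

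The proof is in Appendix C.

*Remark 2.* Without line 2, the algorithm never posts a value of $a$ above $a_0$. The condition $a_0\ge a^\star$ is therefore necessary for convergence to $(a^\star,b^\star)$, and [1, Theorem 3] must be read with it. Theorem 3 thus covers every initial guess for which the published algorithm can learn the optimal delays.

## V. Numerical Example

Take $\mu=\lambda=1$, $c_H=0.9$ and $c_L=0.1$. Let there be one user of type $H$ with $g_1(x)=9.6(1-x)$ and one of type $L$ with $g_2(x)=3.2(1-2x)$.

For the signal $(2,8)$, formula (6) gives $\pi_H=4.8$ and $\pi_L=1.6$. The response is $(1/2,1/4)$, whose true delays are again $(2,8)$. This response is therefore optimal, and the fees are $p_H=3$ and $p_L=0.8$.

Switching class would cost the two users an extra $3.2$ and $1.6$ per job, respectively. Without line 2, the algorithm learns the optimal signal exactly when $\varsigma\ge1$. With line 2, every $\varsigma>0$ works.

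## VI. Conclusion

The convergence theorem of [1] follows from the convexity of $z/(\mu-z)$ and the intermediate value theorem, once the search starts from a valid upper bound. Convexity makes every self-consistent signal optimal, and continuity lets the nested bisection find one. As in [1], the AP is assumed to observe mean delays exactly. We have not treated noisy measurements.

## Appendix A: Proof of Theorem 1

Let $\mathbf x$ be the response to a self-consistent signal, so that its loads $u,v$ equal the nominal loads. Use primes for any other choice of classes and frequencies with $v'<\mu$; the symbol $\phi'$ still denotes the derivative. Lemma 1, the convexity of $\phi$ and (6) give

$$
K'-K\ \ge\ \frac{\delta\phi'(u)(u'-u)+c_L\phi'(v)(v'-v)}{\lambda}=\sum_k\pi_{\tau_k}(x_k'-x_k).
$$

Hence

$$
W'-W\le\sum_k\Big[\big(U_k(x'_k)-\pi_{\tau_k}x'_k\big)-\big(U_k(x_k)-\pi_{\tau_k}x_k\big)\Big].
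$$

Since $x_k=X_k(\pi_{\tau_k})$ is the unique maximizer, the $k$th term is negative unless $x_k'=x_k$. ∎

## Appendix B: Proof of Theorem 2

A job of type $H$ in class $L$ costs $p_L+c_Hb=\pi_L+\delta b$. By (6), this exceeds $\pi_H$ by $\delta(b-\mu a^2)$.

A job of type $L$ in class $H$ costs $p_H+c_La=\pi_H-\delta a$. By (6), this exceeds $\pi_L$ by $\delta(\mu a^2-a)$.

Both amounts are nonnegative by the definition of a signal. They vanish only when $v=u$ and $u=0$, respectively. The last assertion of the theorem is Theorem 1. ∎

## Appendix C: Proof of Theorem 3

Every posted pair is a signal, so the classes are correct by Theorem 2. Formula (6) defines the response for all $a,b>0$. It makes $\hat a$ and $\hat b$ continuous functions on that quadrant, with values in $[1/\mu,\infty]$.

*(1) The inner loop computes a continuous function of $a$.*

Both full prices increase to infinity with $b$, so $\hat b$ is nonincreasing in $b$ and tends to $1/\mu$. Thus $\hat b(a,b)=b$ has exactly one root $R(a)>0$, with $\hat b>b$ below it and $\hat b<b$ above it. These strict inequalities at $b=R(a)\pm\eta$ survive a small change in $a$, so $R$ is continuous.

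The inner loop starts at $\mu a^2$, doubles until $b\ge R(a)$, and then bisects. It therefore stops within $\epsilon$ of

$$
B(a)=\max\{R(a),\mu a^2\}.
$$

The function $B$ is continuous and satisfies

$$
B(a)=\max\{\hat b(a,B(a)),\ \mu a^2\}. \tag{7}
$$

*(2) The outer residual has exactly one zero.*

For $a\ge1/\mu$, put $G(a)=\hat a(a,B(a))-a$. This function is continuous, and it is finite because $\hat a\le\hat b\le B(a)$. Clearly $G(1/\mu)\ge0$.

Since $\pi_H\ge\delta\mu a^2$, we have $\hat a\to1/\mu$ as $a\to\infty$, uniformly in $b$. So there is an $A$ such that $\hat a<a$ whenever $a\ge A$. In particular, $G$ has a zero.

At any zero, $\hat b\ge\mu\hat a^2=\mu a^2$, so (7) gives $\hat b=B(a)$. The signal $(a,B(a))$ is then self-consistent. By Theorem 1, $\mathbf x^\star$ exists, is unique, and is the response to this signal. Hence $(a,B(a))=(a^\star,b^\star)$.

As $a^\star$ is the only zero of $G$,

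$$
G>0\ \text{ on }[1/\mu,a^\star),\qquad G<0\ \text{ on }(a^\star,\infty). \tag{8}
$$

With exact inner loops, the outer loop is therefore ordinary bisection for $a^\star$. This is the idealized case treated in [1].

*(3) The tolerance does not affect the limit.*

Line 2 stops with $a\le\bar a=\max\{a_0,2A\}$, and line 3 stops at $a=1/\mu$ at the latest. So the algorithm terminates, and it posts only values $a\in[1/\mu,\bar a]$.

Fix $\eta>0$. The set where $\hat a(a,b)-a$ and $a^\star-a$ are nonzero and have the same sign is open. By (8), it contains the compact set

$$
\{(a,B(a)):\ 1/\mu\le a\le\bar a,\ |a-a^\star|\ge\eta\}.
$$

For small $\epsilon$, it also contains every point within $\epsilon$ of this compact set. So every comparison of $a$ with $\hat a$ made at distance at least $\eta$ from $a^\star$ correctly tells on which side $a^\star$ lies.

Each value assigned to $a^-$ has passed the test $a\le\hat a$. Each value assigned to $a^+$ has passed the test $a\ge\hat a$, except for $a_0$ when line 2 is omitted, and then $a_0\ge a^\star$ by hypothesis. Thus $a^-<a^\star+\eta$ and $a^+>a^\star-\eta$ throughout.

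The returned $a$ lies in a final bracket of length at most $\epsilon$, so $|a-a^\star|<\eta+\epsilon$. Since $\eta$ was arbitrary, $a\to a^\star$ as $\epsilon\to0$. Step (1) then gives $b\to B(a^\star)=b^\star$. The fees, the response and its welfare are continuous at $(a^\star,b^\star)$, so they converge as well. ∎
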